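# Gaussian approximation of network sub-sampling with few seeds

Claude

*Autonomous unpublished manuscript*

**Large networks are often studied through the neighbourhoods of randomly chosen seed nodes. Ali *et al.* bounded the distance between the resulting bootstrap measure, scaled by $\sqrt n$, and a Gaussian random measure. For $n$ nodes and $\kappa$ seeds, their bound consists of a bias term and third-order terms on the scale $n^{3/2}/\kappa^2$. Here we show that, on every graph without isolated nodes, the error exceeds half of that bias term by at most $n/\kappa^{3/2}$. If all neighbourhoods have at least $\gamma$ nodes, the excess is at most a constant times $\min\{n^{3/2}\kappa^{-2},\,n\kappa^{-3/2},\,n\kappa^{-1}\gamma^{-1/2}\}$. When this minimum is at most 1 and $\gamma\le n/48$, it is the worst-case order over graphs and data, up to a factor $(\log n)^{5/2}$. For a larger class of test functions, which includes smooth maxima, we find the worst-case excess up to absolute constants: it is $n^{3/2}\kappa^{-2}\min\{1,(\kappa/\gamma)^{3/4}\}$ for $\kappa\ge\sqrt n$ and $\gamma\le n/48$. The main tools are dimension-free normal approximations which need only two derivatives.**

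Many network statistics are assembled from local neighbourhoods, and visiting every neighbourhood of a large network is costly. Ali *et al.*<sup>1</sup> proposed to compute the comparison statistic Netdis<sup>2</sup> from a sample instead. Their theoretical support is Proposition 1 of ref. 1, which extends a result of Holmes and Reinert<sup>3</sup> from regular to irregular dependency graphs. It leaves open whether the bound is sharp, whether overlap between neighbourhoods is an obstacle, and how few seeds can be used. Other network bootstraps<sup>4,5</sup> address the different question of recovering a sampling distribution under a model for the data.

Given the data, the bootstrap measure is a sum of $\kappa$ independent vectors, typically with high dimension and singular covariance. Stein's method handles such sums using three derivatives<sup>6,7</sup>, which leads to the scale $n^{3/2}/\kappa^2$. Bounds with fewer derivatives are available for standardized vectors, at a price in the dimension<sup>8,9</sup>, or for summands with Stein kernels<sup>10</sup>, which discrete summands lack. Transport bounds<sup>11,12</sup> have recently been given a dimension-free, covariance-weighted form<sup>13</sup>. Sharp bounds over rectangles now allow any covariance<sup>14</sup>, but depend on the number of coordinates, which is unrestricted here.

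In this paper we obtain rates below the third-order scale, together with lower bounds. We write the error as an integral of Hessians against fluctuations of random covariance matrices. The construction combines pairwise averaging with Skorokhod embedding, and follows Eldan, Mikulincer and Zhai<sup>11</sup> in comparing a quadratic variation with its mean. One of our bounds, $n\kappa^{-1}\gamma^{-1/2}$, is instead deduced from an inequality in Ruan<sup>13</sup>.

## Graph families

The upper bounds apply to all simple graphs without isolated nodes. We call a graph *balanced* if each of its components is regular. Three families serve for the lower bounds.

**Sparse graphs.** These are arbitrary graphs with bounded mean degree.

**Unions of cliques.** A *$\gamma$-clique graph* is a disjoint union of complete graphs, each with between $\gamma+1$ and $2\gamma+1$ nodes.

**Incidence graphs.** Let $N\in\{1,3,9,\dots\}$, let $\mathbb F$ be the field with $3N$ elements, and fix a set $\mathcal X$ of $N$ non-zero elements. For $x\in\mathcal X$ and $z\in\mathbb F^2$ put $\omega_x(z)=\mathrm{Tr}(z_1x+z_2x^2)\in\mathbb F_3$.

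For a multiple $\nu$ of $9N^2$, the bipartite graph $\mathcal I(N,\nu)$ has $\nu$ nodes on each side. Left nodes carry labels $(x,v)\in\mathcal X\times\mathbb F_3$ and right nodes carry labels $z\in\mathbb F^2$, with all labels on a side used equally often. We join $(x,v)$ to $z$ when $\omega_x(z)=v$. The graph is regular of degree $\nu/3$.

## Results

Let $D$ be the largest approximation error over all data and all test functions of ref. 1, and let $\beta$ be half the bias term of ref. 1. Balanced graphs have $\beta=0$. Definitions and formal statements are in Methods.

**A bound for every graph.** Proposition 1 gives
$$\beta\le D\le\beta+\frac{n}{\kappa^{3/2}}.$$
Hence, for $\kappa\gg n^{2/3}$, the approximation holds uniformly over data if and only if $\beta\to0$. No condition on overlap is needed. The third-order scale would require $\kappa\gg n^{3/4}$.

The comparison with ref. 1 needs one correction. On a regular graph the first two terms of that bound vanish. The third, with the prefactor $n^{-2}\kappa^{-2}$ in the text we worked from, would be at most $2n/\kappa^2$, which Proposition 2 below rules out at $\kappa=n$. We therefore read the prefactor as $n^{-3/2}\kappa^{-2}$, the smallest compatible power of $n$. The term is then at least $n^{3/2}/(2\kappa^2)$ on every regular graph in which at least half of the ordered pairs of neighbourhoods are disjoint.

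**Choice of the number of seeds.** The exponent $2/3$ cannot be lowered. On every large sparse graph, and for $n^{2/3}\le\kappa\le n$, the error has order $\beta+n/\kappa^{3/2}$ up to a logarithmic factor. For $\kappa\ge n$ it has order exactly $\beta+n^{3/2}/\kappa^2$.

**Effect of neighbourhood size.** Large neighbourhoods reduce the number of seeds required. The table gives the threshold for $\kappa$ above which the error vanishes uniformly over balanced graphs with minimum degree at least $\gamma$, for $\gamma\le n/48$.

| Test functions | Threshold | Sharpness |
|---|---|---|
| Class of ref. 1 | $\min\{n^{2/3},\,n\gamma^{-1/2}\}$ | up to a power of $\log n$ |
| Larger class, with smooth maxima | $\min\{n^{3/4},\,n^{6/5}\gamma^{-3/5}\}$ | exact order |

## Discussion

With enough seeds, the only obstruction to the Gaussian approximation is the bias caused by unequal neighbourhood sizes. Our bounds on the remaining error use only the degrees. On special graphs whose neighbourhoods all overlap very evenly, the overlap terms of ref. 1 can be smaller, and we claim no improvement of those terms there. We have not removed the logarithmic gap in Proposition 2 for $\kappa\ll n$.

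As in ref. 1, all statements are conditional on the data and use the scaling $\sqrt n$. Under the scaling $\sqrt\kappa$, Lemma 2 shows that the centred measure has error $O(\kappa^{-1/2})$ on every graph. The lower bounds therefore do not conflict with the empirical success of Netdis on very small samples.

## Methods

**Brief overview of the sampling scheme.** Node $i\in\{1,\dots,n\}$ carries a real value $x_i$ and has neighbourhood $S_i$, with $i\notin S_i$ and $\gamma_i=|S_i|\ge1$. For independent uniform seeds $I_1,\dots,I_\kappa$, let
$$\xi_n=\sqrt n\Big(\frac1\kappa\sum_{t=1}^\kappa\frac1{\gamma_{I_t}}\sum_{j\in S_{I_t}}\delta_{x_j}-\frac1n\sum_{j=1}^n\delta_{x_j}\Big).$$
Let $G_n$ be the centred Gaussian random measure with the same covariance. Put
$$A(S)=\sum_{i\in S}\frac1{\gamma_i},\qquad \beta=\frac1{2\sqrt n}\sum_{j=1}^n|A(S_j)-1|.$$

Test functions have the form $H(\mu)=f(\langle\mu,\phi_1\rangle,\dots,\langle\mu,\phi_m\rangle)$, with $m$ arbitrary. The functions $f$ and $\phi_a$ are smooth with bounded derivatives. Writing $\|\cdot\|$ for the supremum norm, we require $\|\phi_a\|\le1$, $\|\phi_a'\|\le1$ and $\sup_{x,y}|\phi_a(x)-\phi_a(y)|\le1$. The class $\mathcal H$ of ref. 1 and the larger class $\mathcal H^+$ are given by the following conditions, for $k=1,2,3$:
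$$\mathcal H:\ \sum_{a_1,\dots,a_k}\|f_{(a_1,\dots,a_k)}\|\le1,\qquad\quad \mathcal H^+:\ \Big\|\sum_{a_1,\dots,a_k}|f_{(a_1,\dots,a_k)}|\Big\|\le1.$$
The second class admits the smooth maximum $f(z)=\frac16\log\sum_ae^{z_a}$ for every $m$.

Let $D\le D^+$ be the suprema of $|EH(\xi_n)-EH(G_n)|$ over all data and over $\mathcal H$ and $\mathcal H^+$, respectively. Thus $D$ is the best possible data-free bound for the given graph. Throughout, $c$ and $C$ are positive absolute constants.

**Bounds for the original test functions.** Define
$$\rho(\gamma)=\min\Big\{\frac{n^{3/2}}{\kappa^2},\ \frac n{\kappa^{3/2}},\ \frac n{\kappa\sqrt\gamma}\Big\}.$$

**Proposition 1.** *For every $\kappa\ge1$ and every graph with all $\gamma_i\ge\gamma\ge1$,*
$$\beta\le D\le\beta+\min\{n\kappa^{-3/2},\ C\rho(\gamma)\}.$$

**Proposition 2.** *Let $\kappa\ge1$ and $1\le\gamma\le n/48$, and put $r=\min\{\rho(\gamma),\sqrt{\rho(\gamma)}\}$.*

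*(a) Every $\gamma$-clique graph has $\beta=0$ and $D\ge c\,r\,(\log n)^{-5/2}$.*

*(b) Every graph with mean degree $\gamma$ and no isolated nodes has $D\ge c\,\gamma^{-3}r\,(\log n)^{-5/2}$.*

*If $\kappa\ge n$, both bounds hold without the logarithm.*

**Bounds for the larger class.** Here each node contributes according to its degree, through
$$R=\frac{\sqrt n}{\kappa^2}\sum_{i=1}^n\min\{1,(\kappa/\gamma_i)^{3/4}\}.$$

**Proposition 3.** *For every $\kappa\ge1$ and every graph with all $\gamma_i\ge\gamma\ge1$,*
$$0\le D^+-\beta\le C\,\frac{n^{3/2}}{\kappa^2}\min\{1,(\kappa/\gamma)^{3/4}\}\qquad\text{and}\qquad D^+-\beta\le C(1+\beta)R.$$

**Proposition 4.** *Let $n=n_1+\dots+n_L$, and let $g_l$ be positive integers with $n_l\ge48g_l$. For every $\kappa$ there is a balanced graph, made of groups of $n_l$ nodes with degrees in $[g_l,4g_l]$, such that $D^+\ge cR$ if $\kappa\ge\sqrt n$, and $D^+\ge c$ otherwise.*

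Proposition 3 rests on the following inequality. For matrices, $\|\cdot\|_r$ denotes the Schatten norm, so that $\|\cdot\|_1$ is the trace norm.

**Proposition 5.** *Let $W$ be a sum of independent centred vectors $X_1,\dots,X_\kappa$ with finite sixth moments, in a Euclidean space of any finite dimension. Let $Z$ be centred Gaussian with the same covariance. If $F\in C^2$ satisfies $|\nabla F|\le M_1$ and $\|\nabla^2F\|_1\le M_2$ everywhere, then*
$$|EF(W)-EF(Z)|\le200\sqrt{M_1M_2}\,\Big(\sum_tE|X_t|^6\Big)^{1/4}.$$

For illustration, if $|X_t|\le\kappa^{-1/2}$, the bound is at most $200\sqrt{M_1M_2/\kappa}$, whatever the dimension and the covariance. All proofs are in the Supplementary information below.

## Supplementary information

### S1. Reduction to random vectors

Put $\varepsilon=\sqrt n/\kappa$ and $\sigma=\sqrt{n/\kappa}$, so that $\rho(\gamma)=\varepsilon\min\{\sigma^2,\sigma,\sqrt{n/\gamma}\}$. Let $p_i\in\mathbb R^n$ be the uniform distribution on $S_i$, and let $\bar p=n^{-1}\sum_ip_i$. The weights of $\xi_n$ form the vector $b+W$, where
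$$b_j=\frac{A(S_j)-1}{\sqrt n},\qquad W=\sum_tX_t,\qquad X_t=\varepsilon(p_{I_t}-\bar p).$$
The weights of $G_n$ form $Z\sim N(0,\Sigma)$, where $\Sigma=\mathrm{Cov}(W)$.

These vectors have coordinate sum zero. After subtracting a constant, each $\phi_a$ therefore acts as a vector in $[-\frac12,\frac12]^n$. Conversely, for the data $x_j=2j$, every such vector is interpolated by an admissible $\phi_a$. We may thus work with
$$F(y)=f(\langle y,\phi_1\rangle,\dots,\langle y,\phi_m\rangle),\qquad\phi_a\in[-\tfrac12,\tfrac12]^n.$$
Let $d$ and $d^+$ be the distances between random vectors defined by the two classes. Both classes are invariant under translation. Requiring $f$ itself to be bounded would change nothing: use $(T-4)\sin(f/T)$ and let $T\to\infty$.

We have $|\langle b,\phi\rangle|\le\beta$, with equality for $\phi=\frac12\mathrm{sign}(b)$. A linear test function gives $D\ge\beta$, and the first derivative condition gives $|D-d(W,Z)|\le\beta$. Hence
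$$\max\{\beta,\tfrac12d(W,Z)\}\le D\le\beta+d(W,Z),\tag{1}$$
and likewise for $D^+$ and $d^+$.

### S2. Two interpolation lemmas

For Lemma 1, let $X_1,\dots,X_\kappa$ be any independent centred square-integrable vectors. Let $W$ be their sum, $\Sigma=\mathrm{Cov}(W)$ and $Z\sim N(0,\Sigma)$. Let $X_{t,\ell}$ and $X'_{t,\ell}$ be averages of $2^\ell$ copies of $X_t$, and put $\Delta_{t,\ell}=(X_{t,\ell}-X'_{t,\ell})/2$. Let $\tau_t$ be the exit time from $(-1,1)$ of a standard Brownian motion $B_t$. All copies and Brownian motions are independent.

The function $q(s)=P(\tau_t>s)$ satisfies the classical relations
$$\int_0^\infty q=1,\qquad e^{-\pi^2s/8}\le q(s)\le\tfrac4\pi e^{-\pi^2s/8}.$$
They imply
$$q(s)\le2\int_s^\infty q,\qquad\int_0^\infty q^{1/2}<2,\qquad\int_0^\infty q^{1/4}<3.5.\tag{2}$$
Define
$$v_{\ell,s}=1-2^{-\ell}+2^{-\ell-1}\int_s^\infty q,\qquad F_{\ell,s}(y)=EF(y+\sqrt{v_{\ell,s}}\,Z),$$
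and the centred random matrix
$$M_{\ell,s}=\sum_t\mathbf 1(\tau_t>s)\Delta_{t,\ell}\Delta_{t,\ell}^{\top}-2^{-\ell-1}q(s)\Sigma.$$

**Lemma 1.** *If $F$ is smooth with bounded derivatives, then*
$$|EF(W)-EF(Z)|\le\frac12\sum_{\ell\ge0}\int_0^\infty E\sup_y|\langle M_{\ell,s},\nabla^2F_{\ell,s}(y)\rangle|\,ds.$$

*Proof.* With $Z$ independent of everything else, put $a_\ell=EF(\sum_tX_{t,\ell}+\sqrt{1-2^{-\ell}}Z)$. Then $a_0=EF(W)$, and $a_\ell\to EF(Z)$ because $F$ is Lipschitz. For fixed $\ell$ consider
$$Y_s=\sum_t\Big\{\tfrac12(X_{t,\ell}+X'_{t,\ell})+B_t(s\wedge\tau_t)\Delta_{t,\ell}\Big\}.$$
At $s=0$ each summand has the law of $X_{t,\ell+1}$. At $s=\infty$ it equals $X_{t,\ell}$ or $X'_{t,\ell}$ according to an independent fair sign. So $EF_{\ell,s}(Y_s)$ moves from $a_{\ell+1}$ to $a_\ell$.

The heat equation gives $\partial_sF_{\ell,s}=-2^{-\ell-2}q(s)\langle\Sigma,\nabla^2F_{\ell,s}\rangle$. In Itô's formula the stochastic integral has mean zero, since the gradient is bounded. Therefore
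$$a_\ell-a_{\ell+1}=\frac12\int_0^\infty E\langle M_{\ell,s},\nabla^2F_{\ell,s}(Y_s)\rangle\,ds.$$
Summing over $\ell$ proves the lemma. ∎

The next lemma is the usual third-order interpolation<sup>7</sup>, applied to part of each summand. It holds for any $\varepsilon>0$. Write $|\cdot|_1$ for the $\ell_1$ norm and $\|M\|_\square=\max_{\phi,\psi\in[-1,1]^n}|\phi^\top M\psi|$.

**Lemma 2.** *Let $(U_t,V_t)$, $t\le\kappa$, be independent copies of a centred pair with $|U|_1,|V|_1\le4\varepsilon$. Let $Z_U$, $Z_V$ and $Z$ be the Gaussian counterparts of $\sum U_t$, $\sum V_t$ and $\sum(U_t+V_t)$. Then*
$$d^+\Big(\sum(U_t+V_t),Z\Big)\le d^+\Big(\sum V_t,Z_V\Big)+C\kappa\varepsilon\min\{\varepsilon,1\}E|U|_1+2\kappa\|EUV^\top\|_\square.$$

*Proof.* Take $Z_U$ and $Z_V$ independent of each other and of the pairs. Every admissible $F$ satisfies $|\langle M,\nabla^2F\rangle|\le\|M\|_\square$ and
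$$|u^\top\{\nabla^2F(y+h)-\nabla^2F(y)\}v|\le|u|_1|v|_1\min\{2,|h|_1\}.$$
Let $Y_s=\sum V_t+s\sum U_t+\sqrt{1-s^2}Z_U$ and $h=V_1+sU_1$. Then $Y'=Y_s-h$ is independent of $(U_1,V_1)$. Gaussian integration by parts and $EU_1=0$ give
$$\frac1\kappa\frac d{ds}EF(Y_s)=\int_0^1E\,U_1^\top\nabla^2F(Y'+rh)h\,dr-s\langle EUU^\top,E\nabla^2F(Y'+h)\rangle.$$
Evaluating both Hessians at $Y'$ changes the right side by at most $C\varepsilon\min\{\varepsilon,1\}E|U|_1$. What remains is $\langle EUV^\top,E\nabla^2F(Y')\rangle$, which is at most $\|EUV^\top\|_\square$ in absolute value.

Next, $d^+(Y_0,Z_V+Z_U)\le d^+(\sum V_t,Z_V)$ by translation invariance. Finally, the covariances of $Z$ and $Z_U+Z_V$ differ by $\kappa E(UV^\top+VU^\top)$. Gaussian interpolation bounds their distance by $\kappa\|EUV^\top\|_\square$. ∎

### S3. Proof of Proposition 1

By (1), it suffices to bound $d(W,Z)$ in three ways.

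**First bound.** Lemma 2 with $V=0$ gives
$$d(W,Z)\le d^+(W,Z)\le C\kappa\varepsilon^3=Cn^{3/2}/\kappa^2.\tag{3}$$

**Second bound.** For a test function in $\mathcal H$,
$$\sup_y|\langle M_{\ell,s},\nabla^2F_{\ell,s}(y)\rangle|\le\sum_{a,a'}\|f_{(a,a')}\|\,|\phi_a^\top M_{\ell,s}\phi_{a'}|.$$
Each $\langle\Delta_{t,\ell},\phi_a\rangle$ is an average of $2^\ell$ independent symmetric variables bounded by $\varepsilon/2$. Its fourth moment is thus at most $3\cdot4^{-\ell}\varepsilon^4/16$. Independence over $t$ and the Cauchy–Schwarz inequality yield
$$E|\phi_a^\top M_{\ell,s}\phi_{a'}|\le\tfrac{\sqrt3}4\,2^{-\ell}\varepsilon^2\sqrt{\kappa q(s)}.$$
Lemma 1 and (2) give $d(W,Z)\le\varepsilon^2\sqrt\kappa=n\kappa^{-3/2}$.

**Third bound.** We use Theorem 2.1 of ref. 13, which states the following. Let $S$ be a sum of independent centred vectors $U_t$ with finite fourth moments, and suppose that $\Gamma=\mathrm{Cov}(S)$ is positive definite. Then $S$ can be coupled with $G\sim N(0,\Gamma)$ so that
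$$E(S-G)^\top\Gamma(S-G)\le C\sum_tE|U_t-U_t'|^4,$$
where the $U'_t$ are independent copies.

Work on the range of $\Sigma$, and project the $\phi_a$ onto it. The matrix $T=\frac12\mathrm{Id}+\sum_a\|f_{(a)}\|\phi_a\phi_a^\top$ satisfies $\mathrm{tr}\,T\le n$ and $|F(y)-F(y')|\le|T^{1/2}(y-y')|$. The matrix geometric mean
$$\Theta=\Sigma^{-1/2}(\Sigma^{1/2}T\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$$
solves $\Theta\Sigma\Theta=T$. Apply the quoted theorem to $U_t=\Theta^{1/2}X_t$. The difference $Y$ of two independent copies of $X_1$ has $|Y|^2\le2\varepsilon^2/\gamma$, so
$$E|T^{1/2}(W-Z)|^2\le C\kappa E\langle Y,\Theta Y\rangle^2\le\frac{2C\varepsilon^2}\gamma\,\kappa E|\Theta Y|^2=\frac{4C\varepsilon^2}\gamma\,\mathrm{tr}\,T.$$
Hence $d(W,Z)\le C\varepsilon\sqrt{n/\gamma}$. ∎

### S4. Proof of Proposition 2

Both lower bound constructions detect skewness through a scalar estimate.

**Lemma 3.** *Let $h'''(0)\ge3/32$ and $\|h^{(4)}\|\le1/8$. Let $\zeta_t$ be independent copies of a bounded centred variable with $E\zeta^4\le4E\zeta^3$, and let $G\sim N(0,\kappa E\zeta^2)$. If $0<a\le1/16$ and $\kappa a^2E\zeta^2\le1/16$, then*
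$$Eh\Big(a\sum_{t=1}^\kappa\zeta_t\Big)-Eh(aG)\ge\frac{\kappa a^3E\zeta^3}{192}.$$

*Proof.* Replace the summands by Gaussian ones, one at a time. If $Y$ is the sum of the other terms, a replacement contributes at least
$$\frac{a^3}6E\zeta^3\,Eh'''(aY)-\frac{a^4}{192}\{E\zeta^4+3(E\zeta^2)^2\}.$$
Since $E|aY|\le1/4$, we have $Eh'''(aY)\ge1/16$. The subtracted term is at most $a^4E\zeta^3/12\le a^3E\zeta^3/192$. ∎

**Cells.** Put $N_0=n/(48\gamma)$. For each integer $1\le N\le N_0$ we seek disjoint node sets $K_1,\dots,K_N$ such that, for a uniform seed $I$, the variables $Y_j=p_I(K_j)$ satisfy
$$EY_j\le1/N,\qquad P(Y_j\ne0)\le1/6,\qquad EY_j^3\ge\eta/N.\tag{4}$$
In case (a), take unions of cliques with between $n/(12N)$ and $n/(6N)$ nodes. Then $Y_j=\mathbf 1(I\in K_j)$, and (4) holds with $\eta=1/12$.

In case (b), suppose first that more than $n/4$ nodes $v$ have $|A(S_v)-1|>1/2$. Then $D\ge\beta\ge\sqrt n/16\ge r/16$, and we are done. Otherwise at least $n/2$ nodes have both $\gamma_v\le4\gamma$ and $\frac12\le A(S_v)\le\frac32$. Form cells of $w=\lfloor n/(24\gamma N)\rfloor$ such nodes. Then $EY_j\le3w/(2n)$ and $P(Y_j\ne0)\le4\gamma w/n$. By Hölder's inequality,
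$$EY_j^3\ge\frac1n\sum_{v\in K_j}\sum_{i\in S_v}\gamma_i^{-3}\ge\frac1n\sum_{v\in K_j}\frac{A(S_v)^3}{\gamma_v^2}\ge\frac w{128n\gamma^2}.$$
Thus (4) holds with $\eta=(24\gamma)^{-3}$. In both cases $\eta\ge n^{-3}$.

Let $\zeta=Y_j-EY_j$. Hölder's inequality gives $EY_j\,EY_j^2\le P(Y_j\ne0)EY_j^3$, so $E\zeta^3\ge EY_j^3/2$. Also $E\zeta^4\le EY_j^4+(EY_j)^4\le4E\zeta^3$ and $E\zeta^2\le1/N$. Lemma 3 is therefore available with $h=-\frac18\sin$.

**One cell.** Take $N=1$, $a=\frac1{16}\min\{\varepsilon,\kappa^{-1/2}\}$ and $\omega=a/\varepsilon$. The function $\omega^{-1}h(\omega y(K_1))$ is admissible, where $y(K)=\sum_{v\in K}y_v$. Lemma 3 gives
$$d(W,Z)\ge c\eta\,\varepsilon\min\{\sigma^2,1\}.$$
This proves the claim without the logarithm when $\kappa\ge n$. With $p=\lceil\log n\rceil$, it also proves the general claim when $\sigma<p$.

**Many cells.** Now let $\sigma\ge p$, so that $\kappa\le n$. Let $N$ be the largest power of 2 not exceeding $\min\{N_0,\sqrt\kappa,\sigma^2/p^2\}$. Put $a=\frac1{16}\sqrt{N/\kappa}$ and $\omega=a/\varepsilon\le1/(16p)$.

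Index the cells by the group $\mathbb F_2^{\log_2N}$, with characters $\chi_e$. For signs $s_j$ chosen below, define
$$\phi_e=\frac12\sum_js_j\chi_e(j)\mathbf 1_{K_j},\qquad T_e(y)=\frac1{\sqrt N}\sum_js_j\chi_e(j)\exp\{\mathrm i\,\omega s_jy(K_j)\}.$$
With $z_e=\langle y,\phi_e\rangle$ we have $s_jy(K_j)=\frac2N\sum_e\chi_e(j)z_e$. So each $T_e$ is a function of $z$, and
$$\frac{\partial T_e}{\partial z_{e'}}=\frac{2\mathrm i\omega}N\,T_{e+e'}.\tag{5}$$
Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. For $\Lambda=C_1\sqrt{\log n}$ set
$$\Psi=\sum_e|T_e/\Lambda|^{2p},\qquad f=\theta(\Psi)\,\mathrm{Im}\,T_0/\Lambda.$$
Each $|T_e|^{2p}$ is a product of $2p$ factors $T_e$ or $\overline{T_e}$. By (5), the product rule and Hölder's inequality in $e$, every partial derivative of $\Psi$ of order $k$ has modulus at most $(4p\omega/N)^k\Psi$. On $\{\Psi\le1\}$ all $|T_e|\le\Lambda$. Hence each of the $N^k$ partial derivatives of $f$ of order $k\le3$ has supremum at most $C(p\omega/N)^k$. Since $p\omega\le1$, the function $f/(Cp\omega)$ is admissible for $\mathcal H$.

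We next show that the cutoff is rarely active under either $W$ or $Z$.

- The real part of $ET_e$ is $N^{-1/2}\sum_js_j\chi_e(j)E\cos(\omega y(K_j))$. By Hoeffding's inequality and a union bound, some choice of signs makes this at most $C\sqrt{\log n}$ in absolute value, for all $e$ and both laws.
- The imaginary part of $ET_e$ vanishes under $Z$. Third-order Lindeberg replacement gives $|E\sin(\omega W(K_j))|\le\kappa a^3/N\le a$. Under $W$ the imaginary part is thus at most $a\sqrt N\le1$ in absolute value.
- Changing one seed changes $T_e(W)$ by at most $2a/\sqrt N\le\kappa^{-1/2}$, so the bounded differences inequality applies.
- Since $(\sum_ju_jY_j)^2\le\sum_ju_j^2Y_j$, the vector $(Z(K_j))_j$ has covariance at most $(\sigma^2/N)\mathrm{Id}$. As a function of this vector, $T_e$ is $\omega$-Lipschitz, and $\omega\sigma/\sqrt N\le1$. So Gaussian concentration applies.

Under both laws it follows that $P(|T_e|>C\sqrt{\log n}+u)\le4e^{-cu^2}$. If all $|T_e|\le\Lambda/2$, then $\Psi\le N4^{-p}\le1/2$.

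By Lemma 3, $-E\,\mathrm{Im}\,T_0(W)\ge c\eta a\sqrt N$, whereas $E\,\mathrm{Im}\,T_0(Z)=0$. We also have $|T_0|\le\sqrt N$ and $\eta a\ge n^{-7/2}/16$. For a large absolute $C_1$, the cutoff therefore removes at most half of this difference. Consequently
$$d(W,Z)\ge\frac{c\eta a\sqrt N}{\Lambda p\omega}\ge\frac{c\eta\,\varepsilon\min\{\sqrt{N_0},\kappa^{1/4},\sigma\}}{(\log n)^{5/2}}.$$
Finally $\varepsilon\kappa^{1/4}=(n\kappa^{-3/2})^{1/2}\ge\sqrt{\rho(\gamma)}$, and (1) completes the proof. ∎

### S5. Proof of Proposition 5

**Lemma 4.** *Let $V_t$ be independent vectors with $L=\sum_tE|V_t|^6<\infty$, and put $M=\sum_t(V_tV_t^\top-EV_tV_t^\top)$. Suppose that $\Gamma\succeq\delta^2\mathrm{Id}$ with $\delta>0$, and that $\sum_tEV_tV_t^\top\preceq2\Gamma$. Then*
$$E\sup_B|\langle M,B\rangle|\le22L^{1/4}+L^{1/2}\delta^{-2},$$
*where $B$ ranges over symmetric matrices with $\|B\|_1\le1$ and $\|\Gamma^{1/2}B\|_2\le1$.*

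*Proof.* The part of $M$ formed from the vectors $V_t\mathbf 1(|V_t|>\delta)$ has expected Hilbert–Schmidt norm at most $L^{1/2}/\delta$. As $\|B\|_2\le1/\delta$, it accounts for the second term. We may now assume $|V_t|\le\delta$.

For $k\ge0$ let $\theta_k=2^k\delta^2$, and let $\Pi_k$ be the spectral projection of $\Gamma$ onto $[\theta_k,2\theta_k)$. Put $\Pi_k'=\Pi_k+2\sum_{j<k}\Pi_j$ and $M_k=\Pi_kM\Pi_k'$. By symmetry, $\langle M,B\rangle=\sum_k\langle M_k,\Pi_kB\rangle$. Hölder's inequality gives
$$|\langle M,B\rangle|\le\Big(\sum_k\theta_k^{-1}\|M_k\|_4^4\Big)^{1/4}\Big(\sum_k\theta_k^{1/3}\|\Pi_kB\|_{4/3}^{4/3}\Big)^{3/4}.\tag{6}$$

For the second factor, let $s_j$ and $x_{kj}\le s_j$ be the ordered singular values of $B$ and $\Pi_kB$. Then $\sum_js_j\le1$ and $\sum_{k,j}\theta_kx_{kj}^2\le1$. Fix $j$ with $s_j>0$. The terms $\theta_k^{1/3}x_{kj}^{4/3}$ with $\theta_k\le1/s_j$ sum to at most $5s_j$, by a geometric series. For the other $k$, use
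$$\theta_k^{1/3}x_{kj}^{4/3}\le\theta_kx_{kj}^2+\theta_k^{-1},$$
where the terms $\theta_k^{-1}$ sum to at most $2s_j$. The second sum in (6) is thus at most 8.

For the first factor, fix $k$. Put $u_t=\Pi_kV_t$, $v_t=\Pi_k'V_t$ and $Y_t=u_tv_t^\top-Eu_tv_t^\top$, so that $M_k=\sum_tY_t$. Expand $\mathrm{tr}(M_kM_k^\top)^2$ and use $\mathrm{tr}(Y_tY_{t'}^\top)^2\le\|Y_tY_{t'}^\top\|_2^2$. This gives the simplest case of the noncommutative Rosenthal inequality<sup>15</sup>:
$$E\|M_k\|_4^4\le\sum_tE\|Y_t\|_4^4+\Big\|\sum_tEY_tY_t^\top\Big\|_2^2+2\Big\|\sum_tEY_t^\top Y_t\Big\|_2^2.\tag{7}$$
Let $L_k=\sum_tE|V_t|^4|u_t|^2$, so that $\sum_kL_k=L$. We have
$$|v_t|\le2|V_t|,\qquad\sum_tEu_tu_t^\top\preceq4\theta_k\mathrm{Id},\qquad\sum_tEv_tv_t^\top\preceq8\theta_k\mathrm{Id}.$$
The first term of (7) is at most $16\sum_tE|u_t|^4|v_t|^4\le256\theta_kL_k$. For the second, note that $0\preceq EY_tY_t^\top\preceq E|v_t|^2u_tu_t^\top$. Whenever $\|K\|_2\le1$,
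$$\Big(\sum_tE|v_t|^2u_t^\top Ku_t\Big)^2\le\sum_tE|v_t|^4|u_t|^2\cdot\sum_tE|Ku_t|^2\le64\theta_kL_k.$$
So the second term is at most $64\theta_kL_k$. Exchanging $u_t$ and $v_t$ bounds the third by $2\cdot4L_k\cdot8\theta_k$. Hence $E\|M_k\|_4^4\le384\theta_kL_k$. Jensen's inequality in (6) finishes the proof, since $384^{1/4}8^{3/4}<22$. ∎

*Proof of Proposition 5.* We may assume that $M_1$, $M_2$ and $L=\sum_tE|X_t|^6$ are positive. Replacing $F(y)$ by $M_2M_1^{-2}F(M_1y/M_2)$ and $X_t$ by $M_2X_t/M_1$ reduces to the case $M_1=M_2=1$.

Let $\delta^2=L^{1/4}$, and let $\tilde F$ be $F$ convolved with $N(0,\delta^2\mathrm{Id})$. The Laplacian of $F$ is bounded by 1, so $\|\tilde F-F\|\le\delta^2/2$.

Apply Lemma 1 to $\tilde F$. Put $\Gamma=\delta^2\mathrm{Id}+v_{\ell,s}\Sigma$ and $B=\nabla^2\tilde F_{\ell,s}(y)$. Then $\|B\|_1\le1$. For a standard Gaussian vector $g$,
$$\Gamma^{1/2}B=E\,g\,\nabla F(y+\Gamma^{1/2}g)^\top,$$
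so Bessel's inequality gives $\|\Gamma^{1/2}B\|_2\le1$.

By (2), the vectors $V_t=\mathbf 1(\tau_t>s)\Delta_{t,\ell}$ satisfy $\sum_tEV_tV_t^\top\preceq2\Gamma$. Each $\Delta_{t,\ell}$ is an average of $2^\ell$ independent symmetric vectors with sixth moment at most $E|X_t|^6$. Khintchine's inequality $E|\sum_j\pm y_j|^6\le15(\sum_j|y_j|^2)^3$ therefore gives $\sum_tE|V_t|^6\le15\cdot8^{-\ell}q(s)L$. Lemmas 1 and 4 and (2) now yield
$$|EF(W)-EF(Z)|\le L^{1/4}\Big[1+\frac12\sum_{\ell\ge0}\int_0^\infty\big\{22(15\cdot8^{-\ell}q)^{1/4}+(15\cdot8^{-\ell}q)^{1/2}\big\}\,ds\Big]\le200L^{1/4}.\quad∎$$

### S6. Proof of Proposition 3

For a positive probability vector $\pi$, put $|y|_\pi^2=\sum_jy_j^2/\pi_j$. Each $\phi_a$ has dual norm at most 1. In this Euclidean structure, every test function in $\mathcal H^+$ thus has $M_1,M_2\le1$. For independent copies of a bounded centred $V$, Proposition 5 gives
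$$d^+\Big(\sum V_t,Z_V\Big)\le200(\kappa E|V|_\pi^6)^{1/4}.\tag{8}$$
With uniform $\pi$ we have $|X_t|_\pi\le2\varepsilon\sqrt{n/\gamma}$, so $d^+(W,Z)\le Cn^{3/2}\kappa^{-5/4}\gamma^{-3/4}$. Together with (1) and (3), this proves the first assertion.

For the second, put $J=\{i:\gamma_i\le\kappa\}$ and $\alpha=|J|/n$. If $\alpha=1$, then (3) suffices. Otherwise, for $i\notin J$, let $p_i'$ be $p_i$ with the entries at nodes of degree above $2\gamma_i$ set to zero. Let $\mu$ be the average of these $p'_i$, and set
$$V=\varepsilon(p_I'-\mu)\mathbf 1(I\notin J),\qquad U=\varepsilon(p_I-\bar p)-V,\qquad\eta=\frac1n\sum_{i\notin J}|p_i-p_i'|_1.$$
Both vectors are centred, with $|V|_1\le2\varepsilon$ and $|U|_1\le4\varepsilon$. For $I\notin J$ we have $U=\varepsilon(p_I-p_I')+\varepsilon(\mu-\bar p)$, and $|\mu-\bar p|_1\le2\alpha+\eta$. Hence $E|U|_1\le\varepsilon(4\alpha+2\eta)$. Since $EV=0$, also $\|EUV^\top\|_\square\le2\varepsilon^2\eta$. Lemma 2 and the inequality $\kappa\varepsilon^3\alpha\le R$ give
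$$d^+(W,Z)\le d^+\Big(\sum V_t,Z_V\Big)+CR+Cn\eta/\kappa.\tag{9}$$

Let $w_i=\min\{1,(\kappa/\gamma_i)^{3/4}\}$ and $w=\sum_iw_i$, and choose $\pi_i=w_i/w$. For $i\notin J$, all nodes $j$ in the support of $p_i'$ have $w_j\ge w_i/2$. Thus
$$|p_i'|_\pi^6\le\Big(\frac{2w}{\gamma_iw_i}\Big)^3=\frac{8w^3w_i}{\kappa^3},\qquad\kappa E|V|_\pi^6\le\frac{512\,\varepsilon^6w^4}{n\kappa^2}=512R^4.$$
By (8), the first term on the right of (9) is at most $CR$.

It remains to bound $\eta$. We have $A(S_j)-1=\sum_{i\in S_j}(1/\gamma_i-1/\gamma_j)$, and these numbers sum to zero over $j$. Cancelling the edges inside $\{j:\gamma_j>u\}$ shows that, for every $u$,
$$\sum_{i\sim j:\ \gamma_i\le u<\gamma_j}\Big(\frac1{\gamma_i}-\frac1{\gamma_j}\Big)=\sum_{j:\gamma_j>u}(A(S_j)-1)\le\sqrt n\,\beta.$$
Integrate against $du/u$ over $[\kappa,n]$; here $\kappa<n$ because $\alpha<1$. Each edge with $\kappa<\gamma_i<\gamma_j/2$ contributes at least $(\log2)/(2\gamma_i)$. Therefore $n\eta\le3\sqrt n\,\beta\log(n/\kappa)$.

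Finally, $R\ge\varepsilon(n/\kappa)^{1/4}\ge\frac\varepsilon4\log(n/\kappa)$. So $n\eta/\kappa\le12\beta R$, and (9) and (1) complete the proof. ∎

### S7. Proof of Proposition 4

**Bounded test vectors.** We use Rudin's argument<sup>16</sup> for frequency sets with distinct pairwise sums. Give $\mathbb F^2$ the uniform measure, and put $\chi_x=\exp(2\pi\mathrm i\,\omega_x/3)$. The vectors $\pm(x,x^2)$, $x\in\mathcal X$, are distinct and non-zero. Hence the characters $1,\chi_x,\overline{\chi_x}$ are orthonormal, and the $\omega_x$ are uniform and pairwise independent.

The values $x+y$ and $x^2+y^2$ determine $\{x,y\}$, so $E|\sum_xc_x\chi_x|^4\le2(\sum_x|c_x|^2)^2$. Let $\mathcal V$ be the real span of the indicators $\mathbf 1(\omega_x=v)$. Its elements have the form $\psi=c_0+2\,\mathrm{Re}\sum_xc_x\chi_x$, and therefore satisfy $\|\psi\|_{L^4}\le2\|\psi\|_{L^2}$. By Hölder's inequality, $\|\psi\|_{L^2}\le4\|\psi\|_{L^1}$.

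For $u\in\{0,1\}^{\mathcal X}$ let
$$\psi_u=\frac1{4\sqrt N}\sum_xu_x\{\mathbf 1(\omega_x=0)-\tfrac13\}.$$
Then $\|\psi_u\|_{L^2}\le1/8$, so the functional $\psi\mapsto E\psi\psi_u$ has norm at most $1/2$ on $(\mathcal V,L^1)$. By the Hahn–Banach theorem it is represented by some $\varphi_u$ with $\|\varphi_u\|\le1/2$. Pairwise independence gives
$$E(\varphi_u\mid\omega_x=v)=\frac{u_x}{4\sqrt N}\{\mathbf 1(v=0)-\tfrac13\}.\tag{10}$$

**The graph.** Put $\varepsilon_0=\min\{\varepsilon,1\}$. For group $l$, write $g=g_l$ and $s^2=\varepsilon_0^2\kappa g/n\le g$. Let $N$ be the largest power of 3 not exceeding $\max\{1,s\}$. Let $\nu$ be the least multiple of $9N^2$ which is at least $3g$, so that $\nu\le12g$.

Take $\lfloor n_l/(4\nu)\rfloor\ge n_l/(96g)$ copies of $\mathcal I(N,\nu)$. At least $n_l/2$ nodes of the group remain, and we arrange them as a $g$-clique graph. The whole graph is balanced, and the degrees in group $l$ lie in $[g,4g]$.

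**The test function.** Let $k$ range over the pairs consisting of an incidence component, from any group, and an element $x$ of its set $\mathcal X$. Put $\zeta_k(i)=\mathbf 1(v=0)-\frac13$ if $i$ is a left node of that component with label $(x,v)$, and $\zeta_k(i)=0$ otherwise. With $p=\nu/(3Nn)\in[g/(Nn),4g/(Nn)]$,
$$E\zeta_k=0,\qquad E\zeta_k^2=2p/3,\qquad E\zeta_k^3=E\zeta_k^4=2p/9.$$

For a binary vector $u=(u_k)$, define $\phi_u$ by placing the corresponding function $\varphi$ on the right side of each incidence component, and zero elsewhere. By (10),
$$\langle p_i-\bar p,\phi_u\rangle=\sum_ku_k\frac{\zeta_k(i)}{4\sqrt{N_k}},$$
where $N_k$ is the parameter of the component of $k$. Let $y_k=\langle y,\phi_{e_k}\rangle$, with $e_k$ the $k$th unit vector. Then $\langle y,\phi_u\rangle=\sum_ku_ky_k$ on the span of the $p_i-\bar p$, which supports both $W$ and $Z$.

With $\lambda=5\max\{1,\varepsilon\}$, take the smooth maximum<sup>17</sup>
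$$f(z)=\frac\lambda6\log\sum_u3^{-|u|_1}e^{z_u/\lambda}.$$
The sums of its absolute partial derivatives of orders 1, 2 and 3 are at most $1/6$, $2/(6\lambda)$ and $1/\lambda^2$. It is thus admissible for $\mathcal H^+$. On the span above,
$$F(y)=\frac\lambda6\sum_kh(y_k/\lambda),\qquad h(t)=\log(1+e^t/3),$$
and $h'''(0)=3/32$, $\|h^{(4)}\|\le1/8$.

Now $y_k(W)/\lambda=a\sum_t\zeta_k(I_t)$ with $a=\varepsilon_0/(20\sqrt N)$. Since $s<3N$, we have $\kappa a^2E\zeta_k^2\le s^2/(150N^2)\le1/16$. By Lemma 3, each $k$ contributes at least $c\varepsilon s^2N^{-5/2}$ to $EF(W)-EF(Z)$. Group $l$ has at least $Nn_l/(96g)$ indices, so it contributes at least
$$c\,\varepsilon\,\frac{n_l}g\,s^2\min\{1,s^{-3/2}\}.$$

If $\kappa\ge\sqrt n$, then $s^2=g/\kappa$, and this equals $c\sqrt n\,\kappa^{-2}n_l\min\{1,(\kappa/g)^{3/4}\}$. These terms sum to at least $cR$. If $\kappa<\sqrt n$, then $s^2=\kappa g/n\le\kappa$, and the contribution is at least $c\varepsilon\kappa^{1/4}n_l/n\ge cn_l/n$. These terms sum to at least $c$. In both cases (1) gives the assertion. ∎
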